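# Limits of Predefined Preconditioners and Iterative Refinement in Quantum Interior Point Methods for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a Quantum Interior Point Method (QIPM) depends on the condition numbers of its Newton systems. Mohammadisiahroudi, Fakhimi, and Terlaky propose to control these numbers with one predefined basis, a diagonal rescaling, and Iterative Refinement. We show that this fails in the worst case, and that far more precomputation does not repair it.

We consider methods that follow a wide neighborhood of the central path to precision $\zeta$, on problems with $m$ constraints. The normal equations are preconditioned by a fixed semialgebraic rule. At each iteration, the rule reads one of $R$ precomputed blocks of $O(m^2)$ numbers, and up to $(\frac12-\varepsilon)m^2$ freely chosen numbers. For large $m$, every $R\le 2^{c_1m}$, and all sufficiently small $\zeta$, we construct a well-conditioned problem with $O(m)$ variables on which some preconditioned system has condition number at least $\zeta^{-c_1/R}$. Here $c_1>0$ is independent of $m$, $R$, and $\zeta$.

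The constant $\frac12$ is optimal. The range of $R$ and, for feasible methods, the exponent are optimal up to the value of $c_1$.

## 1 Introduction

Linear Optimization (LO) problems can be solved in polynomial time by Interior Point Methods (IPMs). Each iteration requires the solution of a Newton system. This is usually the Normal Equation System (NES), whose matrix is $AD^2A^T$ for a diagonal matrix $D$ determined by the iterate. A QIPM assigns this task to a Quantum Linear System Algorithm (QLSA), with a cost that grows with the condition number [16].

Classical IPMs control the condition number by preconditioning. Monteiro and O'Neal [3] select a basis of $A$ at every iteration. Schork and Gondzio [4] maintain a basis of approximately maximum volume. Baryamureeba, Steihaug, and Zhang [5] apply low-rank corrections to an earlier factorization.

Recomputing a basis inverse is too expensive for a quantum speedup. Mohammadisiahroudi, Fakhimi, and Terlaky [1] therefore fix one basis $B$ and store $\hat A=A_B^{-1}A$. Their Modified NES (MNES) has the matrix $EE^T$, where $E=D_B^{-1}\hat AD$. They combine it with the Iterative Refinement (IR) method of Gleixner, Steffy, and Wolter [6]. They conclude that the dependence on $\kappa(E)$ can be replaced by a dependence on $\kappa(\hat A)$, and this conclusion reappears in [2]. They also ask for a way to improve the conditioning that suits quantum solvers.

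Two earlier lower bounds are closest to our subject. Graven and Nannicini [7] show that the solutions of the refining problems can grow exponentially. Their result concerns solvers that return basic solutions and are not more accurate than requested. As they point out, it need not apply to IPMs. Allamigeon, Benchimol, Gaubert, and Joswig [8] construct central paths that require exponentially many iterations. Neither result bounds the condition number of a preconditioned Newton system.

We prove such a bound for a class of schemes much larger than the MNES. A scheme may keep a library of $R$ blocks, each containing $k$ matrices of order $m$. The library may be computed with complete knowledge of the problem and of the future iterates. At each iteration, a fixed semialgebraic rule builds the preconditioner from one block and $p$ fresh real parameters. We obtain three results.

1. Fix $k$ and $\varepsilon$, let $m$ be large, and let $p\le(\frac12-\varepsilon)m^2$ and $R\le2^{c_1m}$. For every rule and all small $\zeta$, there is a problem with $\kappa(\hat A)\le2$ on which every wide-neighborhood run to precision $\zeta$ meets a preconditioned condition number of at least $\zeta^{-c_1/R}$ (Theorem 4.1).
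2. Standard preconditioners match the thresholds for $p$ and $\log R$. For feasible iterates they also match the exponent, up to a constant factor (Proposition 3.1).
3. The lower bound applies to the refined method of [1], with the refining problems written in standard form (Corollary 5.1). Its condition numbers are therefore not bounded in terms of $\kappa(\hat A)$, the dimensions, and the solution size.

Our construction makes the central path evaluate an error-correcting code. Each codeword selects the columns that dominate one Newton system, and different codewords select almost disjoint sets of columns.

Several ingredients are borrowed. The counter that enumerates the messages is a rescaled form of the construction in [8]. Comparing central slacks with maximal slacks follows [8, 9]. Simulating gates by inequalities goes back to Dobkin, Lipton, and Reiss [10]. The code combines Spielman's code [11] with the symbol-grouping idea of Alon et al. [12]. The final counting step is in the spirit of Valiant's rigidity bound [13] and Miltersen's data structure bound [14].

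Section 2 defines the preconditioners, and Section 3 defines the methods and gives the upper bounds. Section 4 proves the lower bound. Section 5 applies it to IR, and Section 6 discusses its scope.

## 2 Predefined Preconditioners

For an $m\times n$ matrix $M$ with $m\le n$, let $\kappa(M)$ be the ratio of its largest to its $m$th singular value. We set $\kappa(M)=\infty$ if $\operatorname{rank}M<m$. Unmarked norms are 2-norms, and $e$ is the all-one vector.

**Definition 2.1.** A *$(k,p)$-rule* is a semialgebraic map
$$F:\mathbb R^{km^2}\times\mathbb R^p\to\mathbb R^{m\times m}.$$
A *library* is a finite set $\Pi\subset\mathbb R^{km^2}$. The best condition number that they achieve for $M$ is
$$\kappa_{F,\Pi}(M)=\inf\{\kappa(F(\pi,\theta)M):\ \pi\in\Pi,\ \theta\in\mathbb R^p\}.$$

A map is semialgebraic if its graph is a finite Boolean combination of polynomial inequalities. This includes every program with a bounded number of arithmetic operations, square roots, and comparisons. Some such restriction is needed, since otherwise one real number could encode a whole matrix.

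We charge nothing for finding $\Pi$, $\pi$, or $\theta$. The definition covers the following schemes.

1. *Predefined bases.* The MNES uses $F(\pi,\theta)=\operatorname{diag}(\theta)\pi$ with $\pi=A_B^{-1}$, so $k=1$ and $p=m$.
2. *Corrected factorizations.* A stored factor may receive sparse and low-rank corrections. One extra parameter can encode the sparsity pattern.
3. *Combinations.* The rule may form sums, products, and inverses of $k$ stored matrices and of the corrections. Choosing any $k$ out of $R_0$ stored matrices corresponds to $|\Pi|\le R_0^k$.

We use three standard facts [15, Chapter 2]. The image of a semialgebraic set under a semialgebraic map is semialgebraic and has no larger dimension. Taking the closure does not change the dimension. A semialgebraic set of dimension $t$ is a finite union of smooth manifolds of dimension at most $t$, so it contains no smooth manifold of larger dimension.

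## 3 The Linear Optimization Problem

For $A\in\mathbb R^{m\times n}$ of rank $m$, consider the primal-dual pair
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$
The Interior Point Condition (IPC) holds if there is a feasible point with $x,s>0$. Put
$$\mu=\frac{x^Ts}{n},\quad D=\operatorname{diag}\big(\sqrt{x_i/s_i}\big),\quad \rho_P=b-Ax,\quad \rho_D=c-A^Ty-s.$$
For $0<\gamma_1<1$ and $\gamma_2\ge0$, we use the same neighborhood as [1]:
$$\mathcal N(\gamma_1,\gamma_2)=\{(x,y,s):\ x,s>0,\ x_is_i\ge\gamma_1\mu\ \text{for all }i,\ \|(\rho_P,\rho_D)\|\le\gamma_2\mu\}.$$
A point with $x,s\ge0$ is *$\zeta$-optimal* if $\mu\le\zeta$ and $\|(\rho_P,\rho_D)\|\le\zeta$.

**Definition 3.1.** A *$\zeta$-run* is a finite sequence of iterates that starts with $\mu\ge1$ and ends with $\mu\le\zeta$, such that the segments joining consecutive iterates lie in $\mathcal N(\gamma_1,\gamma_2)$.

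Directions and step lengths are otherwise arbitrary. A preconditioner $P$ turns the NES matrix into $(PAD)(PAD)^T$, so we study $\kappa_{F,\Pi}(AD)$. The next proposition records what standard tools achieve.

**Proposition 3.1.** *Assume the IPC, and let $E=D_B^{-1}A_B^{-1}AD$.*

1. *There is a rule with $p=m(m+1)/2$ that always achieves condition number $1$.*
2. *For every $D$, some basis gives $\kappa(E)\le\sqrt{mn}$. Hence a library of at most $2^n$ bases suffices for this bound.*
3. *For every integer $R\ge1$ and $0<\zeta<1$, there are $R$ bases with the following property. At each point of $\mathcal N(\gamma_1,0)$ with $\zeta\le\mu\le1$, one of them gives*
$$\kappa(E)\le 4n^3\gamma_1^{-1}\zeta^{-1/(2R)}.$$

*Proof.* For (1), let $\theta$ list the entries of the inverse Cholesky factor of $AD^2A^T$.

For (2), choose $B$ to maximize $|\det(A_BD_B)|$; see [4]. By Cramer's rule, all entries of $E$ have absolute value at most $1$. Since $E$ contains an identity matrix, its smallest singular value is at least $1$.

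For (3), apply (2) at the central points with parameters $\zeta^{(2j-1)/(2R)}$, $j=1,\dots,R$. One of these points, $(x',y',s')$, has $\mu'$ within a factor $\zeta^{-1/(2R)}$ of $\mu$. Feasibility gives $x^Ts'+x'^Ts=n(\mu+\mu')$. Therefore
$$\frac{D_{ii}}{D'_{ii}}=\frac{x_is'_i}{\sqrt{x_is_i\mu'}}\le\frac{n(\mu+\mu')}{\sqrt{\gamma_1\mu\mu'}}\le2n\gamma_1^{-1/2}\zeta^{-1/(4R)}.$$
The reciprocal satisfies the same bound. Thus the entries of $E$ are at most $4n^2\gamma_1^{-1}\zeta^{-1/(2R)}$ in absolute value. ∎

## 4 A Hard Family of LO Problems

We first need a code with almost full distance and a small encoder. Spielman [11] gives absolute constants $\eta_0>0$ and $C_0$ with the following property, after padding messages if necessary. For every $h$, there is a binary code for $h$-bit messages with length at most $C_0h$ and relative distance at least $\eta_0$. It is computed by a circuit with at most $C_0h$ gates of fan-in at most two.

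**Lemma 4.1.** *For every $\eta>0$ there are $q$ and $C_1$ such that, for every $h$, some map $\operatorname{enc}:\{0,1\}^h\to\{1,\dots,q\}^h$ has these properties.*

1. *The codewords of distinct messages agree in at most $\eta h$ positions.*
2. *The $qh$ predicates "$\operatorname{enc}(z)_i\ne a$" are computed from the bits of $z$ and their negations by at most $C_1h$ binary AND and OR gates.*

*Proof.* Form each of the $h$ symbols from $t$ independently and uniformly sampled coordinates of Spielman's code. Then $q=2^t$. Two fixed messages agree in at least $\eta h$ symbols with probability at most $2^h(1-\eta_0)^{t\eta h}$. There are fewer than $4^h$ pairs. Hence some choice satisfies (1) when $(1-\eta_0)^{t\eta}<1/8$.

Each predicate needs $O(t)$ additional gates. Computing every gate together with its negation gives an AND/OR circuit of size $O(h)$. ∎

**Parameters.** Fix an integer $k\ge1$ and $0<\varepsilon<\frac12$. Set
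$$\ell=\lceil4/\varepsilon\rceil,\qquad J=\lceil8k/\varepsilon\rceil,\qquad \eta=\varepsilon/(8J).$$
Take $q$ and $C_1$ from Lemma 4.1, and put $C_2=C_1+q+6$. Let $d_0\ge8C_2/\varepsilon$ be a fixed multiple of $\ell$. Given $m$ and $R$, put
$$h=\Big\lfloor\frac m{d_0+C_2}\Big\rfloor,\qquad d=d_0h,\qquad r=\lceil\log_2(JR)\rceil.$$
Suppose that $m$ is large and $R\le2^{c_1m}$ with $c_1\le1/(2d_0+2C_2)$. Then
$$d\ge(1-\varepsilon/4)m,\qquad m-d\ge C_2h,\qquad r\le h.$$
We encode a string $z=(z_0,\dots,z_{r-1})$ by first padding it with copies of $z_0$ to length $h$.

Let $N_i=2^{r-i}(\ell+2)$ for $0\le i\le r$, and let $N_{r+1}=0$. The family is indexed by a large integer $\tau$, and we write $T=\tau^{N_0}$.

**Control variables.** We describe the dual problem. Its variable is $y=(\xi,w)\in\mathbb R^d\times\mathbb R^{m-d}$. The coordinates of $w$, in order, and their upper bounds are as follows.

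- *Counter.* The variables $u_0,v_0,\dots,u_{r+1},v_{r+1}$ satisfy $v_0\le1$ and, for $0\le i\le r$,
$$u_{i+1}\le\tau^{N_{i+1}}u_i,\qquad u_{i+1}\le\tau^{N_{i+1}}v_i,\qquad v_{i+1}\le\tau^{-N_{i+1}}(u_i+v_i).$$
- *Gates.* Each gate of Lemma 4.1 has a variable. The literal $z_i$ is represented by $u_i$, and its negation by $v_i$. An AND variable is bounded by each of its inputs. An OR variable is bounded by their sum.
- *Selectors.* For $1\le i\le h$ and $1\le a\le q$, the variable $o_{ia}$ is bounded by $u_r$ and by the variable of the predicate "$\operatorname{enc}(z)_i\ne a$".
- *Padding.* The variables above number at most $C_2h$. Any remaining coordinates are bounded by $u_0$.

Thus $w_1=u_0$, and each later $w_j$ has one or two bounds $w_j\le f(w)$. Each such $f$ is a nonzero affine function of $w_1,\dots,w_{j-1}$ with nonnegative coefficients.

**Dense block.** Let $G$ be a collection of vectors $g_{iaj}\in\mathbb R^d$, indexed by $i\le h$, $a\le q$, and $j\le d_0$. It is chosen in Lemma 4.6, independently of $\tau$. Give each $j$ a level $\lambda(j)\in\{1,\dots,\ell\}$, using every level equally often.

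For $z\in\{0,1\}^r$, let $G_z$ be the $d\times d$ matrix whose columns are the $g_{iaj}$ with $a=\operatorname{enc}(z)_i$, sorted by decreasing level. Put
$$\Gamma=\operatorname{diag}(\tau^\ell I,\tau^{\ell-1}I,\dots,\tau I),$$
with blocks of order $d/\ell$. Let $\Omega$ be the set of $G$ for which every $G_z$ has nonsingular leading principal submatrices of orders $d/\ell,2d/\ell,\dots,d$. This set is open and dense, and we assume $G\in\Omega$.

**The base problem** is to maximize $-u_0$ subject to
$$\begin{aligned}
&\text{(I)}&& w\ge0,\qquad \xi\ge-T^2e,\\
&\text{(II)}&& w_j\le f(w)\quad\text{for all the bounds above},\\
&\text{(III)}&& \pm g_{iaj}^T\xi\le f_{iaj}(w):=\tau^{-\lambda(j)}u_r+o_{ia}\quad\text{for all }i,a,j.
\end{aligned}$$
Write its data as $(A^\circ,b^\circ,c^\circ)$. The columns for (I) form $-I$, and $c^\circ\ge0$.

**The final problem.** Let $\Theta$ be diagonal, with entry $1$ for (I) and $T^{-2}$ for (II) and (III). Define
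$$A=[\,A^\circ\Theta\ \ I\ \ 0\,],\qquad b=T^{-8}b^\circ,\qquad c=(T^{-8}\Theta c^\circ,\ e,\ 1),\tag{LO$_\tau$}$$
where $0$ is a single zero column. The columns of $A^\circ\Theta$ are called the *core* columns. The number of columns is $n\le(2q+5)m$.

In the rest of this section, $\lesssim$ and $\asymp$ hide positive constants that may depend on $k,\varepsilon,m,R,G,\gamma_1,\gamma_2$. They do not depend on $\tau$, the point, or the preconditioner. For symmetric matrices these symbols refer to the semidefinite order.

### 4.1 Newton systems of the hard family

For $\nu\in[T^{-2},T^2]$, define the *nominal values* recursively. Set $[w_1]=\nu$, and let $[w_j]$ be the least value of $f([w])$ among the bounds of $w_j$. Put
$$\delta_0=\tfrac12\log_\tau\nu,\qquad \delta_{i+1}=N_{i+1}-|\delta_i|.$$
Induction gives $|\delta_i|\le N_i$ for $i\le r$, and
$$[u_i]\asymp\sqrt\nu\,\tau^{\delta_i},\qquad [v_i]\asymp\sqrt\nu\,\tau^{-\delta_i}\qquad(0\le i\le r+1).\tag{1}$$
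All other nominal values arise from these by minima and sums. Hence
$$\sqrt\nu/T\lesssim[w_j]\lesssim\sqrt\nu\,T\quad\text{for all }j.\tag{2}$$

The *nominal slack* of $w_j\ge0$ is $[w_j]$, and that of $\xi_i\ge-T^2$ is $T^2$. For (II) and (III), it is the right-hand side evaluated at $[w]$.

**Lemma 4.2.** *Let a strictly feasible point of the base problem satisfy $x_is_i\asymp\nu$ for all $i$. Then every $s_i$ is within constant factors of its nominal slack.*

*Proof.* We have $x^Ts=(c^\circ)^Tx+u_0$, and both terms are nonnegative. So both are $\lesssim\nu$. Induction using (II) gives $w_j\lesssim[w_j]$.

A slack in (II) is at most $f(w)$, and a slack in (III) is at most $2f_{iaj}(w)$. The vectors $g_{iaj}$ span $\mathbb R^d$, so (III) and (2) give $\|\xi\|\lesssim T^2$. This proves the upper bounds.

For the lower bounds, take $\tilde\xi=0$ and $\tilde w_j=2^{-j}[w_j]$. Every bound $f$ of $w_j$ satisfies
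$$f(\tilde w)-\tilde w_j\ge2^{-(j-1)}f([w])-2^{-j}[w_j]\ge2^{-j}f([w]).$$
Thus each slack $\tilde s_i$ of this point is at least $2^{-m}$ times its nominal slack. Moreover, $x^T\tilde s=(c^\circ)^Tx+\nu/2\lesssim\nu$. It follows that $s_i\asymp\nu/x_i\gtrsim\tilde s_i$. ∎

The same estimates show that the base dual problem is strictly feasible and has bounded level sets. Hence its central path exists.

Next we locate the parameters at which the counter displays a given $z\in\{0,1\}^r$. Start with $\delta_r\in[-1,1]$ and solve backward:
$$\delta_i=(2z_i-1)(N_{i+1}-\delta_{i+1}),\qquad i=r-1,\dots,0.$$
Since $N_r=\ell+2$ and $N_i=2N_{i+1}$ for $i<r$, induction gives
$$\ell+1\le N_{i+1}-\delta_{i+1}=|\delta_i|\le N_i-\ell-1\qquad(i<r).\tag{3}$$
Thus these numbers satisfy the forward recursion, and $\delta_i>0$ exactly when $z_i=1$. The map from $\delta_r$ to $\delta_0$ is affine with slope $\pm1$. The resulting values $\nu=\tau^{2\delta_0}$ form a closed interval $W_z\subset(T^{-2},T^2)$, which we call the *window* of $z$.

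**Lemma 4.3.** *In the situation of Lemma 4.2, suppose that $\nu\in W_z$. Then*
$$A^\circ D^2(A^\circ)^T\asymp\nu\begin{pmatrix}[u_r]^{-2}G_z\Gamma^2G_z^T&0\\0&\operatorname{diag}([w_j]^{-2})\end{pmatrix}.$$

*Proof.* By (1) and (3), a true literal has nominal value $\gtrsim\sqrt\nu\,\tau^{\ell+1}$. A false literal has nominal value $\lesssim\sqrt\nu\,\tau^{-\ell-1}$. Minima and sums preserve these bounds, so they hold for all gates. Since $|\delta_r|\le1$, we obtain
$$f_{iaj}([w])\asymp\begin{cases}\tau^{-\lambda(j)}[u_r],&a=\operatorname{enc}(z)_i,\\ [u_r],&\text{otherwise.}\end{cases}$$

Evaluate the quadratic form at an arbitrary vector $(\xi',w')$. Use $x_i/s_i\asymp\nu/s_i^2$, replace the slacks by their nominal values, and divide by $\nu$.

The inequalities $w\ge0$ contribute $S=\sum_j(w'_j/[w_j])^2$. Each inequality in (II) contributes at most $4S$, because $f$ has nonnegative coefficients and $[w_j]\le f([w])$. A pair in (III) contributes
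$$\frac{2(g_{iaj}^T\xi')^2+2f_{iaj}(w')^2}{f_{iaj}([w])^2},$$
and the part involving $w'$ is at most $2S$.

The parts involving $\xi'$ with $a=\operatorname{enc}(z)_i$ sum to $\asymp\|\Gamma G_z^T\xi'\|^2/[u_r]^2$. The remaining parts, including the bounds on $\xi$ in (I), are $\lesssim\|\xi'\|^2/[u_r]^2$. They are absorbed because $G_z$ is fixed and nonsingular. ∎

The control block is diagonal up to constant factors, so a diagonal rescaling would handle the counter alone. The obstruction comes from the dense block.

We now pass to the final problem and allow infeasible points.

**Lemma 4.4.** *For large $\tau$, the following statements hold for $(\mathrm{LO}_\tau)$.*

1. *The IPC holds, $\|A\|\le2$, $\kappa(A)\le2$, $\|b\|\le1$, and $\|c\|_\infty\le1$. Every optimal solution has $1\le\|(x^*,s^*)\|_\infty\le2$.*
2. *Let $(x,y,s)\in\mathcal N(\gamma_1,\gamma_2)$, and suppose that $\nu:=T^{16}\mu\in[T^{-2},T^2]$. Then the base problem has a strictly feasible point with $x_i^\circ s_i^\circ\asymp\nu$ and NES matrix $\asymp AD^2A^T$. On the inequalities (I), it satisfies $s_i^\circ\asymp T^8s_i$.*

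*Proof.* **Step 1.** The core columns define a problem whose points correspond to those of the base problem through
$$(x,y,s)=T^{-8}(\Theta^{-1}x^\circ,\ y^\circ,\ \Theta s^\circ).\tag{4}$$
This map preserves the NES matrix and multiplies each $x_is_i$ by $T^{-16}$.

At $\nu=1$, all nominal slacks lie between $T^{-2}$ and $T^2$, up to constants. By Lemma 4.2, the image $(\bar x,\bar y,\bar s)$ of the central point with $\nu=1$ satisfies
$$T^{-12}\lesssim\bar x_i,\bar s_i\lesssim T^{-4}.$$
The $-I$ block gives $\|\bar y\|\lesssim T^{-4}$. Extend $\bar x$ by zeros and $\bar s$ by the actual slacks, which are at least $\frac12$.

This point is feasible for $(\mathrm{LO}_\tau)$. Adding $1$ to the primal variables of $-I$, $I$, and the zero column proves the IPC. The data bounds follow from the definitions and from $AA^T=2I+O(T^{-2})$.

**Step 2.** Suppose that $x,s\ge0$, and that $x^Ts$ and both residuals are $\lesssim T^{-14}$. We have the identity
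$$x^T\bar s+\bar x^Ts=x^Ts+\bar x^T\bar s-\rho_P^T(y-\bar y)+\rho_D^T(x-\bar x).$$
The $-I$ block gives $\|y-\bar y\|\le\|s_{\rm core}-\bar s_{\rm core}\|+\|\rho_D\|$. With $V=\|x\|+\|s_{\rm core}\|$, it follows that
$$T^{-12}V\lesssim T^{-14}(1+V).$$
Hence $V\lesssim T^{-2}$ and $\|y\|\lesssim T^{-2}$. All non-core slacks therefore lie in $[\frac12,2]$.

This applies to every optimal solution. There the zero column has slack $1$, which completes (1).

**Step 3.** Step 2 also applies to the point in (2), because $\mu\le T^{-14}$. From $\gamma_1\mu\le x_is_i\le n\mu$, we get $x_i,s_i\gtrsim\mu T^2$ on the core and $x_i\lesssim\mu$ elsewhere.

Delete the non-core coordinates. The residuals remain $\lesssim\mu$. Remove the dual residual by changing $s$, and remove the primal residual by changing $x$ on the $-I$ block. Each coordinate changes by a factor $1+O(T^{-2})$.

The deleted columns contributed $\lesssim\mu I$ to the NES matrix, while the $-I$ block contributes $\gtrsim\mu T^4I$. So the NES matrix is unchanged up to constant factors. Inverting (4) proves (2). ∎

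**Lemma 4.5.** *Let $\tau$ be large and $\zeta\le T^{-18}$. For each $z$, every $\zeta$-run has a non-final iterate with $T^{16}\mu\in W_z$.*

*Proof.* The run starts above the window and ends below it. If no iterate lies in the window, then one segment crosses it completely. By continuity, this segment contains three points, in order, whose parameters lie in $W_z$ and have $|\delta_r|=1,0,1$.

Consider the ratio of the slacks of $v_{r+1}\ge0$ and $u_{r+1}\ge0$. By (1) and Lemmas 4.2 and 4.4, it is $\asymp\tau^{2|\delta_r|}$. Its three values therefore have orders $\tau^2,1,\tau^2$. But a ratio of positive affine functions is monotone on a segment. This is a contradiction. ∎

### 4.2 Lower bound on the condition number

Partition $d\times d$ matrices into blocks of order $d/\ell$. A matrix $X$ with nonsingular leading block principal submatrices has a unique factorization $X=LU$. Here $L$ is block lower triangular with identity diagonal blocks, and $U$ is block upper triangular. Write $\mathcal L(X)=L$.

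The map $\mathcal L$ is rational and takes values in an affine space of dimension $\frac12d^2(1-1/\ell)$. Its differential is onto at every point, since $L$ can be varied freely while $U$ is fixed.

For a nonsingular $P\in\mathbb R^{m\times m}$, let $P_1$ consist of its first $d$ columns, and put
$$\Phi(P)=\mathcal L\big((P_1^TP_1)^{-1}\big).$$
Fix a $(k,p)$-rule $F$ with $p\le(\frac12-\varepsilon)m^2$. Let $Z$ be the closure of the set of tuples
$$\big(\Phi(F(\pi,\theta_1)),\dots,\Phi(F(\pi,\theta_J))\big),$$
taken over all $\pi,\theta_1,\dots,\theta_J$ for which the matrices are nonsingular. This set depends on neither $G$ nor $\tau$.

**Lemma 4.6.** *There is a rational $G\in\Omega$ such that, for all distinct $z^1,\dots,z^J\in\{0,1\}^r$,*
$$\big(\mathcal L(G_{z^1}),\dots,\mathcal L(G_{z^J})\big)\notin Z.$$

*Proof.* By the facts in Section 2 and the choice of $J$,
$$\dim Z\le km^2+Jp\le Jm^2\big(\tfrac12-\tfrac78\varepsilon\big).$$
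Fix distinct $z^1,\dots,z^J$, and let $\Psi(G)$ be the tuple in the statement.

Call a column of $G_{z^t}$ *private* if its index $(i,a,j)$ is used by none of the other $J-1$ matrices. By Lemma 4.1, at most $(J-1)\eta hd_0\le\varepsilon d/8$ of its columns are not private. Holding those columns fixed lowers the rank of the differential of $\mathcal L$ by at most $\varepsilon d^2/8$.

The private columns of $G_{z^t}$ affect only the $t$th component of $\Psi$. Therefore, everywhere on $\Omega$,
$$\operatorname{rank}\Psi'\ge Jd^2\Big(\frac12-\frac1{2\ell}-\frac\varepsilon8\Big)\ge Jm^2\Big(\frac12-\frac\varepsilon2\Big)>\dim Z.$$
The image of any nonempty open set thus contains a manifold of dimension larger than $\dim Z$. So $\Psi^{-1}(Z)$ has empty interior, and it is closed in $\Omega$.

There are finitely many choices of $z^1,\dots,z^J$. The complement of all these preimages is a nonempty open set, and it contains a rational point. ∎

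We fix this $G$. The next lemma shows that a good preconditioner in the window of $z$ nearly determines $\mathcal L(G_z)$.

**Lemma 4.7.** *Let $\tau$ be large, and let a point of $\mathcal N(\gamma_1,\gamma_2)$ have $T^{16}\mu\in W_z$. If $\kappa(PAD)\le K$, then*
$$\|\Phi(P)-\mathcal L(G_z)\|\lesssim K^2/\tau.$$

*Proof.* Put $H=AD^2A^T$. The matrices $PHP^T$ and $H^{1/2}P^TPH^{1/2}$ have the same eigenvalues. So, for some $t>0$,
$$tH^{-1}\preceq P^TP\preceq tK^2H^{-1}.$$
Apply Lemmas 4.3 and 4.4, take the leading $d\times d$ block, and invert. For $Q=(P_1^TP_1)^{-1}$ and some $t'>0$, this gives
$$t'G_z\Gamma^2G_z^T\lesssim Q\lesssim t'K^2G_z\Gamma^2G_z^T.$$

Write $G_z=LU$. The entries of $\Gamma$ decrease along the diagonal, so both $\Gamma^{-1}U\Gamma$ and its inverse are bounded. Hence the positive definite matrix
$$Y=\Gamma^{-1}L^{-1}QL^{-T}\Gamma^{-1}$$
has $\kappa(Y)\lesssim K^2$.

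Factor $Y=L'U'$. Below the diagonal, each block column of $L'$ has the form $S_{21}S_{11}^{-1}$, where $S$ is $Y$ or a Schur complement of $Y$. The eigenvalues of $S$ lie between the extreme eigenvalues of $Y$. Thus $\|L'\|\lesssim K^2$.

Finally,
$$Q=(L\Gamma L'\Gamma^{-1})(\Gamma U'\Gamma L^T),$$
so $\Phi(P)=L\Gamma L'\Gamma^{-1}$ by uniqueness. Conjugation by $\Gamma$ multiplies every block below the diagonal by at most $1/\tau$. The claim follows. ∎

**Theorem 4.1.** *For every integer $k\ge1$ and $0<\varepsilon<\frac12$, there are constants $c_1,C,m_0>0$ with the following property. Let $m\ge m_0$ and $1\le R\le2^{c_1m}$. Let $F$ be a $(k,p)$-rule with $p\le(\frac12-\varepsilon)m^2$. Then there is a family of LO problems, indexed by all sufficiently small $\zeta>0$, such that:*

1. *Each problem has $m$ constraints, $n\le Cm$ variables, and rational data. The binary length is $O(\log(1/\zeta))$ for fixed $m$, $R$, and $F$.*
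2. *The matrix $A$ contains the identity, and the properties in Lemma 4.4(1) hold.*
3. *For any fixed $\gamma_1,\gamma_2$, the following holds once $\zeta$ is small enough. For every $\zeta$-run and every library with $|\Pi|\le R$, some non-final iterate satisfies*
$$\kappa_{F,\Pi}(AD)\ge\zeta^{-c_1/R}.$$

*Proof.* Use $(\mathrm{LO}_\tau)$ with $\tau=\lfloor\zeta^{-1/(18N_0)}\rfloor$, so that $\zeta\le T^{-18}$. The construction and Lemma 4.4 give (1) and (2).

Suppose that $\kappa_{F,\Pi}(AD)<\tau^{1/3}$ at every non-final iterate. By Lemma 4.5, each of the $2^r\ge JR$ windows contains such an iterate. Choose $\pi\in\Pi$ and $\theta$ attaining this inequality for each window. Some $J$ windows, say those of $z^1,\dots,z^J$, use the same $\pi$. Lemma 4.7 then gives
$$\operatorname{dist}\Big(\big(\mathcal L(G_{z^1}),\dots,\mathcal L(G_{z^J})\big),Z\Big)\lesssim\tau^{-1/3}.$$
By Lemma 4.6, these finitely many distances are positive and independent of $\tau$. This is impossible for large $\tau$, with a threshold independent of the run and the library.

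Hence some non-final iterate has
$$\kappa_{F,\Pi}(AD)\ge\tau^{1/3}\ge\zeta^{-1/(60N_0)}.$$
Since $N_0<2JR(\ell+2)$, it suffices to require also that $c_1\le1/(120J(\ell+2))$. ∎

**Remark 4.1.** The library may depend on the run. The theorem therefore also covers methods that refactorize adaptively and correct their stored factor in between. For fixed large $m$, keeping the condition number polylogarithmic in $1/\zeta$ requires more than $2^{c_1m}$ such factors in the worst case.

## 5 Iterative Refinement Method

Given an approximate solution $(\tilde x,\tilde y)$ and a factor $\nabla\ge1$, the refining problem in [1, Section 5] is
$$\min\{\nabla(c-A^T\tilde y)^T\bar x:\ A\bar x=\nabla(b-A\tilde x),\ \bar x\ge-\nabla\tilde x\}.$$
The substitution $x'=\bar x+\nabla\tilde x$ puts it in standard form, with data $(A,\nabla b,\nabla(c-A^T\tilde y))$. Its points correspond to points of the original problem through
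$$(x,y,s)=(x'/\nabla,\ \tilde y+y'/\nabla,\ s'/\nabla).\tag{5}$$
This map preserves optimality and leaves $D$ unchanged. Applied to the last iterate of a call, it gives the refined solution. The first call is the case $\nabla=1$, $\tilde x=0$, $\tilde y=0$.

We use three properties of the inexact infeasible method in [1, Algorithm 1].

- It starts at $(\omega e,0,\omega e)$, where $\omega\ge\|(x^*,s^*)\|_\infty$ for an optimal solution of its input.
- Its directions satisfy $A\Delta x=\rho_P$, $A^T\Delta y+\Delta s=\rho_D$, and $s_i\Delta x_i+x_i\Delta s_i\ge-x_is_i$. The inequality holds because the permitted error is smaller than the centering term.
- Its steps have length at most $1$, and they keep $x,s>0$ and $x_is_i\ge\gamma_1\mu$ along the whole segment.

**Lemma 5.1.** *Apply this method to a refining problem of $(\mathrm{LO}_\tau)$, with $\tau$ large and $\|\tilde y\|_\infty\le2$. Under (5), its trajectory starts with $\mu\ge1$ and lies in $\mathcal N(\gamma_1,9n^{3/2})$.*

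*Proof.* The last two properties are invariant under (5). The starting point becomes $(\omega_0e,\tilde y,\omega_0e)$, where $\omega_0=\omega/\nabla$. Lemma 4.4(1) gives $\omega_0\ge1$ and bounds the initial residual by $9\sqrt n\,\omega_0$.

A step of length $\alpha$ multiplies the residuals by $1-\alpha$. Let $\psi$ be the product of these factors so far.

Give the zero column the index $0$. Then $s_0=1+\psi(\omega_0-1)\ge1$, so $t:=-\Delta s_0/s_0\in[0,1)$. The direction inequality gives $\Delta x_0/x_0\ge t-1$. Hence, for $0\le\alpha\le1$,
$$\frac{(x_0+\alpha\Delta x_0)(s_0+\alpha\Delta s_0)}{x_0s_0}\ge(1-\alpha(1-t))(1-\alpha t)\ge1-\alpha.$$
Consequently $n\mu\ge x_0s_0\ge\psi\omega_0^2$ along the entire trajectory. The residual is therefore at most $9\sqrt n\,\omega_0\psi\le9n^{3/2}\mu$. ∎

**Corollary 5.1.** *Take $m$, $R$, $F$, and the family from Theorem 4.1, and fix $\gamma_1$. Run the refined method of [1] on standard-form refining problems, with any factors $\nabla\ge1$ and any inner precision at most $1$. If $\zeta$ is sufficiently small and the method returns a $\zeta$-optimal solution, then its last call contains a Newton system with*
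$$\kappa_{F,\Pi}(AD)\ge\zeta^{-c_1/R},$$
*whichever library of size at most $R$ is used. In particular, for the MNES rule, every choice of predefined basis leads to an iterate with $\kappa(E)\ge\zeta^{-c_1}$.*

*Proof.* After (5), the output of each call has $s\ge0$ and $\|\rho_D\|\le1$. Since $A$ contains both $I$ and $-I$, and $\|c\|_\infty\le1$, this gives $\|y\|_\infty\le2$. Thus Lemma 5.1 applies to every call. The last call is a $\zeta$-run, and Theorem 4.1 applies. ∎

For the identity basis, $\hat A=A$ has norm and condition number at most $2$. The right-hand side and the optimal solutions are bounded as well. Thus the replacement of $\kappa(E)$ by $O(\kappa(\hat A))$ in [1] is not valid.

The estimate $x_i/s_i=O(1/\mu)$ used there hides a constant that depends on the size of the solution. Refinement multiplies both this constant and $\mu$ by $\nabla^2$, so their ratio does not improve.

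## 6 Conclusion

The table compares the bounds for $n=O(m)$. The last row holds for large $m$ and sufficiently small $\zeta$.

| Scheme | Library size | Fresh parameters | Condition number of $PAD$ |
|---|---|---|---|
| New Cholesky factor | none | $m(m+1)/2$ | $1$ |
| MNES with all bases | $2^{O(m)}$ | $m$ | $\le\sqrt{mn}$ |
| MNES, feasible iterates with $\zeta\le\mu\le1$ | $R$ | $m$ | $\le4n^3\gamma_1^{-1}\zeta^{-1/(2R)}$ |
| Any $(k,p)$-rule, with or without the IR of Section 5 | $R\le2^{c_1m}$ | $p\le(\frac12-\varepsilon)m^2$ | $\ge\zeta^{-c_1/R}$ in the worst case |

Within this class, a polynomial dependence on $1/\zeta$ can be avoided only with exponentially many stored blocks, or with almost as many fresh numbers as a Cholesky factor contains.

The result has three limitations. First, it bounds condition numbers, which determine the QLSA cost charged in [1]. It is not a lower bound for every quantum LO algorithm. Second, a rule reads only $km^2$ stored numbers at a time, and the ratio $n/m$ in our problems grows with $k$. This is necessary, because a rule that reads all of $A$ could refactorize. In particular, we do not cover preconditioners that multiply by $A$ itself, or regularized Newton systems. Third, the dimension argument does not say how small $\zeta$ must be, and we leave an explicit threshold open.
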